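\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\begin{frontmatter}
\title{A direct proof of the limit theorem for the two-sample total time on test process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two samples of lifetimes, independent or paired, we give a short proof of the limit theorem of Lando and Legramanti for the difference of the empirical total time on test transforms. Under the original assumptions, convergence in $L^1$ follows from Donsker's theorem, an area identity and Scheff\'e's lemma. In the uniform norm those assumptions do not suffice, as an example shows. We prove uniform convergence whenever the two Gaussian limit processes have trajectories in $C[0,1]$, a condition which is also necessary for independent samples of comparable size. Neither Hadamard differentiability nor a weighted approximation theorem is used.
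\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
The \textit{total time on test} (TTT) order compares lifetime distributions through their means truncated at matching quantiles \citep{kochar}. \citet{ll} proposed bootstrap tests for the null hypothesis that this order holds. Their asymptotic theory rests on their Theorem~1, a functional central limit theorem for the difference of two empirical TTT transforms. This paper proves that result by elementary means and determines in which norms it is valid.

Some notation is needed first. For a cumulative distribution function (CDF) $H$ on $[0,\infty)$, with finite mean $\mu_H$ and quantile function $H^{-1}(p)=\inf\{x\geq0:H(x)\geq p\}$, the TTT transform is
$$T_H(p)=\int_0^{H^{-1}(p)}(1-H(x))\,dx,\qquad p\in[0,1].$$
Its scaled version is $S_H=T_H/\mu_H$, and $W_H=\mu_H-T_H$ is the \textit{excess wealth} transform. If $X\sim F$ and $Y\sim G$, then $X$ dominates $Y$ in the TTT order when $\delta=T_G-T_F$ is nowhere positive.

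The empirical TTT process goes back to \citet{barlow}, and two routes to its limit are available. The first works in the uniform norm and relies on weighted limit theorems for uniform empirical and quantile processes, of the type proved by \citet{oreilly}. It was developed by \citet{cch} and extended to stationary observations by \citet{cy}. It requires a growth condition on the reciprocal of the hazard rate.

The second route is the functional delta method, which \citet{ll} follow. It takes as inputs a central limit theorem for the empirical process in a space of integrable functions, and the Hadamard differentiability of $H\mapsto H^{-1}$ as a map into $L^1$ \citep[see][Proposition~3.1 and Theorem~4.1]{kaji}. Most of the work lies in these inputs. \citet{bka} prove the second under minimal smoothness, and \citet{bkb} prove a related result for composition maps. Exact conditions for the convergence of the integrated quantile process are given by \citet{bkc}, but the TTT process also contains the quantile process itself.

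The norm matters here. Theorem~1 of \citet{ll} asserts convergence in $C[0,1]$, while the derivative in its proof is taken in the $L^1$ norm. We treat both readings. In $L^1$, we prove the theorem under exactly its original assumptions. In the uniform norm, \emph{the theorem is false as stated}, because the limit need not belong to $C[0,1]$. We prove it as soon as the limits associated with $F$ and $G$ do belong to $C[0,1]$.

The simplification comes from one observation. The $L^1$ norm of the only delicate term of the process can be computed exactly, and it converges to the norm of the pointwise limit. Scheff\'e's lemma then gives convergence in $L^1$, and neither input of the delta method is needed. For the uniform norm, we bound the same term near the endpoints by a functional of Brownian motion whose law does not depend on the sample size. This replaces weight functions, integral tests and weighted approximations.

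The individual devices are classical. Reduction to uniform samples is standard for TTT processes \citep{cch}, and the passage from the uniform empirical process to its inverse is due to \citet{vervaat}. The area identity is the equality of the $L^1$ distances between two CDFs and between their quantile functions, also used by \citet{dgm} and \citet{bka}. Studying uniform order statistics by embedding exponential sums in Brownian motion is an idea found in \citet{breiman}, and our endpoint estimate is close in spirit to \citet{oreilly}. The reflection argument is the one behind L\'evy's inequality. Our sufficient condition for uniform convergence is of the same nature as that of \citet{cch}, so the contribution there is the proof.

Section~\ref{sect 2} sets up the processes. Section~\ref{sect 3} states the theorem and the facts on which it depends. Section~\ref{sect 4} covers the scaled TTT and excess wealth processes, and Section~\ref{sect 5} contains the counterexample. Proofs are collected in the Appendix.

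\section{Construction of the processes}\label{sect 2}
Spaces of continuous functions carry the uniform norm $\|\cdot\|_\infty$, and $L^1=L^1(0,1)$ carries the norm $\|\cdot\|_1$. We write $\rightsquigarrow$ for weak convergence and $\to_p$ for convergence in probability.

\subsection{Estimation}\label{sampling}
We observe i.i.d. samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_m$ from $G$. Under \textit{independent sampling}, the two samples are independent, and we put $C(u,v)=uv$. Under \textit{matched pairs}, $n=m$ and the pairs $(X_i,Y_i)$ are i.i.d. with an arbitrary copula $C$. Limits are taken along any sequence with $n,m\to\infty$ and $n/(n+m)\to\lambda\in[0,1]$.

Inserting the empirical CDF $F_n$ in the definition of the transform gives
$$\widetilde T_{F_n}(p)=\int_0^{F_n^{-1}(p)}(1-F_n(x))\,dx.$$
This function is constant on each interval $((k-1)/n,k/n]$ and increases from $0$ to the sample mean $\overline X_n$. As in \citet{ll}, the symbol $T_{F_n}$ is reserved for its linear interpolation at the points $k/n$, $k=0,\dots,n$. With $T_{G_m}$ built in the same way, $\delta$ is estimated by $\widehat\delta=T_{G_m}-T_{F_n}$. Put $t_n^F=\sqrt n(T_{F_n}-T_F)$, $t_m^G=\sqrt m(T_{G_m}-T_G)$ and $r_{n,m}=nm/(n+m)$. The process of interest is
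\begin{equation}\label{Delta}
\Delta_{n,m}=\sqrt{r_{n,m}}\,(\widehat\delta-\delta)=\sqrt{\tfrac n{n+m}}\;t_m^G-\sqrt{\tfrac m{n+m}}\;t_n^F.
\end{equation}

\section{Weak convergence}\label{sect 3}
\subsection{Asymptotic properties of the two-sample process}
The following hypothesis is Assumption~1 of \citet{ll}. Nothing is required of the densities at the origin.

\begin{assumption}\label{ass}
$F(0)=G(0)=0$, the CDFs $F$ and $G$ have continuous and strictly positive densities $f$ and $g$ on $(0,\infty)$, and $\E X^{2+\epsilon}+\E Y^{2+\epsilon}<\infty$ for some $\epsilon>0$.
\end{assumption}

The proofs are unchanged if a distribution is carried by a bounded interval $(0,b)$ in place of $(0,\infty)$. Markov's inequality gives $1-F(x)=O(x^{-2-\epsilon})$, so that
\begin{equation}\label{moment}
\int_0^1\sqrt{u(1-u)}\,dF^{-1}(u)=\int_0^\infty\sqrt{F(x)(1-F(x))}\,dx<\infty,
\end{equation}
and likewise for $G$. Let $\cB_1$ and $\cB_2$ be jointly Gaussian Brownian bridges with $\E\,\cB_1(u)\cB_2(v)=C(u,v)-uv$. For $0<p<1$, define
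$$\cT_F(p)=\frac{(1-p)\cB_1(p)}{f\circ F^{-1}(p)}+\int_0^p\cB_1\,dF^{-1},\qquad
\cT_G(p)=\frac{(1-p)\cB_2(p)}{g\circ G^{-1}(p)}+\int_0^p\cB_2\,dG^{-1},$$
and $\widetilde\cT=\sqrt\lambda\,\cT_G-\sqrt{1-\lambda}\,\cT_F$. By \eqref{moment}, $\int_0^1|\cB_1|\,dF^{-1}$ and $\int_0^1|\cB_2|\,dG^{-1}$ have finite means. Hence the three processes are almost surely continuous and integrable on $(0,1)$. We say that such a process \textit{has trajectories in} $C[0,1]$ if it almost surely has finite limits at $0$ and $1$.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, with either sampling scheme of Section~\ref{sampling}.
\begin{enumerate}
\item $\Delta_{n,m}\rightsquigarrow\widetilde\cT$ in $L^1$, and in $C[\eta,1-\eta]$ for every $\eta\in(0,1/2)$.
\item If $\cT_F$ and $\cT_G$ have trajectories in $C[0,1]$, then $\Delta_{n,m}\rightsquigarrow\widetilde\cT$ in $C[0,1]$.
\item Conversely, suppose that the samples are independent and $0<\lambda<1$. If $\Delta_{n,m}$ has any weak limit in $C[0,1]$, then $\cT_F$ and $\cT_G$ have trajectories in $C[0,1]$.
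\end{enumerate}
\end{theorem}

The condition in part~2 is implicit in \citet{ll}, whose proof treats $(\cT_F,\cT_G)$ as an element of $C[0,1]\times C[0,1]$. Some restriction on the sampling scheme is needed in part~3, since the pairing $X_i=Y_i$ gives $\Delta_{n,n}=0$ for every $F$.

The tests of \citet{ll} are based on the functionals $\Psi_r(v)=\|\max(v,0)\|_r$, for $1\leq r\leq\infty$. By continuous mapping, part~1 gives $\Psi_1(\Delta_{n,m})\rightsquigarrow\Psi_1(\widetilde\cT)$, and part~2 gives the same conclusion for every $r$. We do not revisit the bootstrap step.

\subsection{Decomposition of the process}
Write $q=1/(f\circ F^{-1})$ for the derivative of $F^{-1}$, and $w(u)=(1-u)q(u)$ for that of $T_F$. Both are positive and continuous on $(0,1)$, with $w\leq q$ and $\int_0^1w=\mu_F$. The variables $U_i=F(X_i)$ are uniform. Let $E_n$ be their empirical CDF, let $V_n(p)=U_{(\lceil np\rceil)}$ be their empirical quantile function, where $U_{(0)}=0$, and set
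$$a_n(u)=\sqrt n\,(u-E_n(u)).$$
The substitution $x=F^{-1}(u)$ gives $\widetilde T_{F_n}(p)=\int_0^{V_n(p)}(1-E_n)q$. Since $(1-E_n)q=w+a_nq/\sqrt n$, we obtain
\begin{equation}\label{split}
\widetilde t_n:=\sqrt n\,(\widetilde T_{F_n}-T_F)=A_n+R_n,\qquad
A_n(p)=\sqrt n\int_p^{V_n(p)}w(u)\,du,\qquad
R_n(p)=\int_0^{V_n(p)}a_n(u)q(u)\,du.
\end{equation}
Only $A_n$ is delicate. Because $V_n(p)\leq u$ exactly when $p\leq E_n(u)$, Tonelli's theorem gives the area identity
\begin{equation}\label{area}
\|A_n\|_1=\sqrt n\int_0^1\!\!\int_0^1\big|\ind(p\leq u)-\ind(p\leq E_n(u))\big|\,w(u)\,du\,dp=\int_0^1|a_n(u)|\,w(u)\,du.
\end{equation}
This is all the control near the endpoints that part~1 needs. In part~2, its place is taken by the next lemma, where $J_\eta=[0,\eta)\cup(1-\eta,1]$.

\begin{lemma}\label{ends}
Let $w$ be any positive, continuous and integrable function on $(0,1)$, let $A_n$ be as in \eqref{split}, and let $\cB$ be a Brownian bridge. If $w\cB$ has trajectories in $C[0,1]$, then its limits at $0$ and $1$ are almost surely zero, and
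$$\lim_{\eta\downarrow0}\,\limsup_{n\to\infty}P\Big(\sup_{J_\eta}|A_n|>x\Big)=0\qquad\text{for every }x>0.$$
\end{lemma}

\section{The scaled TTT and excess wealth processes}\label{sect 4}
\citet{ll} also test the excess wealth order and, through $S_F$, the \textit{new better than used in expectation} property. The corresponding processes involve the value $t_n^F(1)$, which convergence in $L^1$ does not control. The proof of Theorem~\ref{main} supplies this value too. Let $\xi_F=\int_0^1\cB_1\,dF^{-1}$ and $\xi_G=\int_0^1\cB_2\,dG^{-1}$. Put $S_{F_n}=T_{F_n}/\overline X_n$, $W_{F_n}=\overline X_n-T_{F_n}$ and $W_{G_m}=\overline Y_m-T_{G_m}$.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass} and either sampling scheme,
\begin{align*}
\sqrt n\,(S_{F_n}-S_F)&\rightsquigarrow\cT_F/\mu_F-\xi_FT_F/\mu_F^2,\\
\sqrt{r_{n,m}}\,\big\{(W_{G_m}-W_{F_n})-(W_G-W_F)\big\}&\rightsquigarrow\sqrt\lambda\,(\xi_G-\cT_G)-\sqrt{1-\lambda}\,(\xi_F-\cT_F)
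\end{align*}
in $L^1$. Both limits hold in $C[0,1]$ if $\cT_F$ and $\cT_G$ have trajectories in $C[0,1]$.
\end{corollary}

\section{An example in which uniform convergence fails}\label{sect 5}
The integral term of $\cT_F$ is continuous on $[0,1]$, so the condition in part~2 of Theorem~\ref{main} concerns only $w\cB_1$. Here $w(p)$ is the reciprocal of the hazard rate at $F^{-1}(p)$. By the H\"older continuity of the bridge, the condition holds if $w(p)=O((p(1-p))^{-\beta})$ for some $\beta<1/2$. On the other hand, by Lemma~\ref{ends}, it forces the standard deviation $w(p)\sqrt{p(1-p)}$ of $w(p)\cB_1(p)$ to vanish at both endpoints.

Now take the hazard rate $\sin^2x+e^{-x}$, that is,
$$1-F(x)=\exp\Big(-\frac x2+\frac{\sin 2x}4-1+e^{-x}\Big),\qquad x\geq0.$$
The density is smooth and strictly positive on $[0,\infty)$ and all moments are finite, so Assumption~\ref{ass} holds with $G=F$. At $p_k=F(k\pi)$ we have $w(p_k)=e^{k\pi}$ and $1-p_k\geq e^{-k\pi/2-1}$. Thus $w(p_k)\sqrt{p_k(1-p_k)}\to\infty$. By part~3 of Theorem~\ref{main}, for independent samples of equal size, $\Delta_{n,n}$ has no weak limit in $C[0,1]$.

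The failure can also occur at the origin, if the density vanishes there. For the Weibull distribution with shape $a$, the function $w(p)$ is proportional to $(-\log(1-p))^{1/a-1}$. The two criteria above show that $\cT_F$ has trajectories in $C[0,1]$ exactly when $a<2$. Part~1 of the theorem applies to all these distributions.

\section*{Appendix: Proofs}
We use Donsker's theorem for the uniform empirical process, Skorokhod's representation theorem, Blumenthal's zero--one law, and the following textbook facts \citep[see][]{billingsley,breiman,kallenberg}.
\begin{itemize}
\item[(a)] \textit{Scheff\'e's lemma, in the form due to Riesz.} If $z_n\to z$ almost everywhere and $\|z_n\|_1\to\|z\|_1<\infty$, then $\|z_n-z\|_1\to0$.
\item[(b)] \textit{Exponential spacings.} If $\Gamma_k$ is the $k$-th partial sum of i.i.d. unit exponentials, then $(U_{(k)})_{k\leq n}$ has the law of $(\Gamma_k/\Gamma_{n+1})_{k\leq n}$.
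\item[(c)] \textit{Skorokhod's embedding.} A random walk with i.i.d. steps of mean $0$ and variance $1$ has the law of $(Z(\tau_k))_{k\geq1}$, where $Z$ is a standard Brownian motion and the random times $0=\tau_0\leq\tau_1\leq\cdots$ have i.i.d. increments of mean $1$.
\end{itemize}
Facts (b) and (c) and the zero--one law are needed only for Lemma~\ref{ends}.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $b_m$ be the analogue of $a_n$ for the variables $G(Y_j)$. By Donsker's theorem, each of $a_n$ and $b_m$ is tight in the Skorokhod space $D[0,1]$. The multivariate central limit theorem then gives $(a_n,b_m)\rightsquigarrow(\cB_1,\cB_2)$ under either sampling scheme. The limits are continuous, so by Skorokhod's representation we may assume that $a_n\to\cB_1$ and $b_m\to\cB_2$ uniformly, almost surely. This preserves the law of $(t_n^F,t_m^G)$, since $(a_n,b_m)$ determines both sets of order statistics. By \eqref{Delta}, parts~1 and~2 follow once we show that $t_n^F\to_p\cT_F$ in the relevant norm, because the same argument applies to $G$.

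\smallskip
\textit{Part 1.} Since $|E_n(V_n(p))-p|\leq1/n$, we have $|\sqrt n(V_n(p)-p)-a_n(V_n(p))|\leq1/\sqrt n$. Hence, almost surely and uniformly in $p$, first $V_n(p)\to p$ and then $\sqrt n(V_n(p)-p)\to\cB_1(p)$. By the mean value theorem and the continuity of $w$,
\begin{equation}\label{local}
A_n\to w\cB_1\quad\text{uniformly on compact subsets of }(0,1),\text{ almost surely.}
\end{equation}
Next,
\begin{equation}\label{weighted}
\int_0^1|a_n-\cB_1|\,q\to_p0.
\end{equation}
Indeed, the integral over $[\eta,1-\eta]$ tends to zero almost surely. As $a_n(u)$ and $\cB_1(u)$ both have second moment $u(1-u)$, the integral over $J_\eta$ has mean at most $2\int_{J_\eta}\sqrt{u(1-u)}\,q(u)\,du$. This bound does not depend on $n$, and it vanishes as $\eta\downarrow0$ by \eqref{moment}.

The function $R(p)=\int_0^p\cB_1q$ is uniformly continuous on $[0,1]$, so \eqref{weighted} gives
\begin{equation}\label{R}
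\|R_n-R\|_\infty\leq\int_0^1|a_n-\cB_1|\,q+\|R\circ V_n-R\|_\infty\to_p0.
\end{equation}
Since $w\leq q$, \eqref{area} and \eqref{weighted} give $\|A_n\|_1\to_p\|w\cB_1\|_1<\infty$. Every subsequence has a further subsequence along which this convergence is almost sure. Along the latter, \eqref{local} and (a) give $\|A_n-w\cB_1\|_1\to0$ almost surely. Therefore $\|A_n-w\cB_1\|_1\to_p0$. By \eqref{split}, $\widetilde t_n\to_p w\cB_1+R=\cT_F$, both in $L^1$ and uniformly on each compact subset of $(0,1)$.

Interpolation does not change these limits. In $L^1$, summing the areas of $n$ triangles gives $\|t_n^F-\widetilde t_n\|_1=\overline X_n/(2\sqrt n)\to_p0$. On $((k-1)/n,k/n]$, the difference $|t_n^F-\widetilde t_n|$ is at most the jump of $\widetilde t_n$ at $(k-1)/n$. A function within $\varepsilon$ of a continuous one has no jump larger than $2\varepsilon$. So uniform convergence to a continuous limit, whether on all compact subsets of $(0,1)$ or on $[0,1]$, passes from $\widetilde t_n$ to $t_n^F$.

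\smallskip
\textit{Part 2.} Now $w\cB_1=\cT_F-R$ has trajectories in $C[0,1]$, and
$$\|A_n-w\cB_1\|_\infty\leq\sup_{[\eta,1-\eta]}|A_n-w\cB_1|+\sup_{J_\eta}|A_n|+\sup_{J_\eta}|w\cB_1|.$$
Let $n\to\infty$ and then $\eta\downarrow0$. By \eqref{local} and Lemma~\ref{ends}, the left side tends to zero in probability. With \eqref{R} and the preceding paragraph, this gives $\|t_n^F-\cT_F\|_\infty\to_p0$.

\smallskip
\textit{Part 3.} By part~1, a weak limit in $C[0,1]$ has the same finite-dimensional distributions on $(0,1)$ as $\widetilde\cT$. Uniform continuity of a continuous function can be checked on the rationals, so $\widetilde\cT$ is almost surely uniformly continuous on $(0,1)$. The same holds for $\sqrt\lambda\,\cT_G+\sqrt{1-\lambda}\,\cT_F$, which has the law of $\widetilde\cT$ by independence and symmetry. Adding and subtracting these two processes shows that $\cT_G$ and $\cT_F$ are almost surely uniformly continuous. They therefore have finite limits at the endpoints.
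\end{proof}

\begin{proof}[Proof of Lemma~\ref{ends}]
It is enough to treat the endpoint $0$. Indeed, replacing $U_i$, $w$ and $\cB$ by $1-U_i$, $w(1-\cdot)$ and $\cB(1-\cdot)$ turns $A_n(p)$ into $-A_n(1-p)$ whenever $np$ is not an integer. The exceptional points do not affect $\sup_{(1-\eta,1]}|A_n|$, because $A_n$ is left-continuous. For a standard Brownian motion $Z$ and $0<\eta<1$, put
$$Z^*(s)=\max_{t\leq s}|Z(t)|,\qquad M_Z(\eta)=\sup_{0<s\leq\eta}w(s)\big(Z^*(s)+\sqrt s\big).$$

\textit{Step 1: $M_Z(\eta)\to_p0$ as $\eta\downarrow0$.} Realise the bridge as $\cB(s)=Z(s)-sZ(1)$. The normal variables $w(s)\cB(s)$ converge as $s\downarrow0$, so their variances $w(s)^2s(1-s)$ stay bounded. Hence $sw(s)\to0$, and $w(s)Z(s)$ has the same limit as $w(s)\cB(s)$. This limit is constant by Blumenthal's law, and it is zero by symmetry. In particular, the standard deviation $w(s)\sqrt s$ tends to zero. It remains to show that, for $x>0$,
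\begin{equation}\label{levy}
P\Big(\sup_{(0,\eta]}wZ^*>x\Big)\leq2P\Big(\sup_{(0,\eta]}w|Z|>x\Big).
\end{equation}
Fix a finite set $D\subset(0,\eta]$. Let $\rho$ be the first $t\in D$ such that $w(s)|Z(t)|>x$ for some $s\in D$ with $s\geq t$, and let $\sigma$ be the first such $s$. Set $\rho=\infty$ if there is no such $t$. The event $\{\rho=t,\sigma=s\}$ depends only on the path up to time $t$. Given that path, $Z(t)(Z(s)-Z(t))\geq0$ with probability at least $1/2$, and in that case $w(s)|Z(s)|\geq w(s)|Z(t)|$. Summing over $t$ and $s$, we see that $P(\rho<\infty)$ is at most the right side of \eqref{levy}. Letting $D$ increase to a dense set proves \eqref{levy}.

\smallskip
\textit{Step 2: comparison of $A_n$ with $M_Z$.} The assertion involves only the law of each $A_n$. By (b) and (c), we may therefore take $U_{(k)}=\Gamma_k/\Gamma_{n+1}$ with $\Gamma_k=k+Z(\tau_k)$. Fix $\gamma>0$. By the strong law of large numbers and Chebyshev's inequality, there is $c\geq1$ such that, for every $n$, the event
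$$k/c\leq\Gamma_k\leq ck\ \text{ and }\ \tau_k\leq ck\ \text{ for all }k\geq1,\qquad|\Gamma_{n+1}-n|\leq c\sqrt n$$
has probability at least $1-\gamma$. We work on this event, with $K=2c^2$, $\eta<1/K$ and $n\geq1/\eta$. Note that $Z_n(s)=Z(K^2ns)/(K\sqrt n)$ is a standard Brownian motion.

Let $1/n\leq p\leq\eta$ and $k=\lceil np\rceil$. Then $np\leq k\leq2np$, so $p/K\leq V_n(p)\leq Kp$. By the mean value theorem, $A_n(p)=w(s)\sqrt n\,(V_n(p)-p)$ for some $s\in[p/K,Kp]$. Moreover,
$$\Gamma_{n+1}\,(V_n(p)-p)=Z(\tau_k)+(k-np)+p\,(n-\Gamma_{n+1}).$$
We have $\Gamma_{n+1}\geq n/c$ and $\tau_k\leq2cnp\leq K^2ns$, while both $1/\sqrt n$ and $p$ are at most $\sqrt p\leq\sqrt{Ks}$. It follows that
$$\sqrt n\,|V_n(p)-p|\leq c\Big(KZ_n^*(s)+\frac1{\sqrt n}+cp\Big)\leq K^2\big(Z_n^*(s)+\sqrt s\big).$$
Thus $|A_n(p)|\leq K^2M_{Z_n}(K\eta)$.

If $p<1/n$, then $p$ and $V_n(p)$ both lie in $[0,K/n]$, where $w(s)\leq M_{Z_n}(K\eta)/\sqrt s$. So in this case too,
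$$|A_n(p)|\leq\sqrt n\int_0^{K/n}w\leq2\sqrt K\,M_{Z_n}(K\eta)\leq K^2M_{Z_n}(K\eta).$$
Since $Z_n$ has the law of $Z$, we conclude that
$$P\Big(\sup_{[0,\eta]}|A_n|>x\Big)\leq\gamma+P\big(K^2M_Z(K\eta)>x\big)\qquad\text{for all }n\geq1/\eta.$$
By Step~1, the last term vanishes as $\eta\downarrow0$, and $\gamma$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
On the probability space used for Theorem~\ref{main}, \eqref{weighted} gives $t_n^F(1)=\sqrt n(\overline X_n-\mu_F)=\int_0^1a_nq\to_p\xi_F$. We also have the identities
$$\sqrt n\,(S_{F_n}-S_F)=\frac{t_n^F}{\overline X_n}-\frac{t_n^F(1)\,T_F}{\mu_F\overline X_n},\qquad\sqrt n\,(W_{F_n}-W_F)=t_n^F(1)-t_n^F.$$
The same facts hold for $G$. Both claims follow, since $t_n^F\to_p\cT_F$ and $t_m^G\to_p\cT_G$ in the norm concerned.
\end{proof}

\end{document}
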